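# Withheld Combinations in Relational Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard test of combinatorial generalization removes some combination from the training data and presents it afterwards. We ask which combinations of objects can be withheld from a relational structural causal model (Ejaz & Bareinboim, 2026) without losing information. We consider models whose mechanisms act along single relations, with an unknown causal graph and arbitrary unobserved confounding on every relation. The answer is: *exactly the combinations that contain a cycle*. First, we show that no finite collection of other scenes identifies an unseen connected scene. Second, we prove that scenes without short cycles nevertheless identify all scenes. Polynomial-size sources suffice when degrees and confounder cardinalities are bounded. For a withheld ring of $\ell$ objects and unrestricted confounders, sources with at most $N$ objects leave a worst-case error of order exactly $N^{1-\ell/2}$. Finally, under an overlap condition, the same observational data identify interventions on whole objects.

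## 1 Introduction

Imagine a learner who has watched every kind of traffic scene but one. It has never seen a signal control both a car and a pedestrian in that car's path. It has seen each of these three relations many times, but never closed into a triangle. Can it predict what happens when the triangle finally appears?

Benchmarks for compositional generalization are built from splits of this kind (Lake & Baroni, 2018). Whether such a split is solvable is a question of identification, and the relational structural causal models (RSCMs) of Ejaz & Bareinboim (2026) make it precise, since one RSCM generates a distribution for every arrangement of objects. Those authors show that unrestricted RSCMs do not transfer to unseen arrangements. They obtain transfer for unconfounded variables, and give a neural method for models without confounding between objects.

Confounding between objects makes cycles look like the hardest case. Three pairwise confounders can create a three-way dependence around a triangle that is invisible in every tree-shaped scene. They can even hide it from any given finite list of triangle-free scenes. We show that they cannot hide it from all triangle-free scenes.

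**Contributions.** We determine which combinations can be withheld from a *local* RSCM (Def. 3.1).

1. **Limits of learning.** In Sec. 3, we show that an unseen connected scene is identifiable only if the sources include arbitrarily large connected covers of it (Thm. 3.3).
2. **A dichotomy.** In Sec. 4, we prove that covers without short cycles determine the scene they cover (Thm. 4.1). Hence a combination can be withheld exactly when it contains a cycle (Thm. 4.2). For rings, we find the exact order of the error from sources of bounded size (Thm. 4.3).
3. **Causal identification.** In Sec. 5, we identify interventions on objects from the same observational sources, without a causal graph (Cor. 5.2), and show that the overlap condition cannot be relaxed to exponential decay (Prop. 5.3).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, and TV for total variation distance. Logarithms are natural.

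**Objects and relations.** Fix a schema with finitely many object types, relation types and attributes. Attributes belong to objects and have finite domains. Every object type has an observed attribute with at least two values. A *skeleton* $\rho$ is a finite set of typed objects together with relation instances $r=R(o_1,\dots,o_k)$, each with distinct arguments.

The *incidence graph* of $\rho$ joins each relation instance to its arguments. Its edges $(o,r)$ are *incidences*. The *role* of an incidence is the type of $r$ together with the position of $o$. Components, degrees, distances and trees refer to this graph. An *$\ell$-cycle* passes through $\ell\ge2$ objects and $\ell$ relation instances. The *girth* is the least such $\ell$, and is infinite for forests.

A *pattern* is a connected skeleton with at least one relation instance. A skeleton *contains* a pattern if some injective, type-preserving map of objects carries the pattern's relation instances to its own.

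**Covers.** Choose a permutation $\sigma_c$ of $[k]$ for each incidence $c$ of $\rho$. The resulting *$k$-cover* has $k$ copies of each object and relation instance. For $c=(o,r)$, it joins $(o,j)$ to $(r,\sigma_c(j))$ in the role of $c$. Assignments and interventions *lift* to a cover by copying.

We use three standard facts.

- A cover of a cover is a cover.
- After renaming copies, the permutations on any chosen subforest are identities.
- A type- and role-preserving map from a nonempty skeleton to a connected one is a cover if it is bijective on the incidences at every node.

**Example 1 (Traffic triangle).** In the traffic schema of Ejaz & Bareinboim, let $\rho_\triangle$ consist of $\mathsf{Ctrl}(s,p)$, $\mathsf{Path}(p,c)$ and $\mathsf{Ctrl}(s,c)$. Its connected $k$-cover is a ring road with $k$ crossings. Signal $s_j$ controls pedestrian $p_j$, who is in the path of car $c_j$, which is controlled by $s_{j+1}$ (indices modulo $k$). For $k\ge2$ it contains no triangle. □

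## 3 Defining and Characterizing Local RSCMs

### 3.1 Defining Local RSCMs

A mechanism with arbitrary first-order constraints can test whether the withheld pattern is present, so some restriction is needed. We let each mechanism look across one relation at a time.

**Definition 3.1 (Local RSCM).** Every object $o$ and relation instance $r$ carries an exogenous variable, $U_o$ or $U_r$. These are independent, have arbitrary domains, and have laws determined by their types. Each attribute has one mechanism, shared by all objects of its type. At $o$, the mechanism may read

- $U_o$ and the other attributes of $o$, and
- for each role, the multiset of tuples ($U_r$, attributes of the arguments of $r$) over the incidences $(o,r)$ with that role.

The model may have finitely many additional *hidden* attributes, which are finite-valued and obey the same rules. Every ground model is recursive. The *width* of the model is the largest domain size of a tuple ($U_r$, hidden attributes of the arguments of $r$), and may be infinite.

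The traffic model of Ejaz & Bareinboim is local, and remains so when any confounder is added to each relation. A finite-valued confounder that an object shares with all its neighbors is a hidden attribute.

Write $P_\rho$ for the law of the observed attributes on $\rho$. Two models *agree on $\rho$* if they have the same $P_\rho$.

**Definition 3.2 (Identification from a family).** A target $\rho_\star$ is *identifiable* from a family $\mathcal F$ of source skeletons if any two local RSCMs that agree on all of $\mathcal F$ also agree on $\rho_\star$.

The two models need not share a causal graph, and $\mathcal F$ may be infinite.

### 3.2 Limits of Learning Local RSCMs

Locality alone does not give identification, even when the causal graph is known.

**Theorem 3.3 (Impossibility without large covers).** *Let $\rho_\star$ be a pattern and $m\ge1$. Suppose that every component of a source that covers $\rho_\star$ is a $k$-cover with $2\le k\le m$. Then two local RSCMs agree on all sources and disagree on $\rho_\star$. They have the same causal graph, finite width, no hidden attributes, and strictly positive distributions.*

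Thus a finite family identifies $\rho_\star$ only if $\rho_\star$ is already a component of a source. The family of all forests identifies no pattern that has a cycle.

## 4 Identification of Withheld Combinations

### 4.1 Identification by Unrolling

Our main result shows that the covers left open by Thm. 3.3 suffice, even after discarding all those with a short cycle.

**Theorem 4.1 (Identification from covers of large girth).** *Fix a skeleton $\rho_\star$ with $n\ge1$ incidences and an integer $g\ge2$. Let $\mathcal F$ consist of its covers of girth greater than $g$, and let $\mathcal M,\mathcal M'$ be local RSCMs.*

*(a) If $\mathcal M,\mathcal M'$ agree on $\mathcal F$, they agree on $\rho_\star$. The same holds for any interventional or counterfactual distribution, using the lifted interventions on $\mathcal F$.*

*(b) If both models have width at most $q$, observational agreement on the members of $\mathcal F$ with at most $(3qn)^\kappa$ incidences implies agreement on $\rho_\star$. Here $\kappa$ depends only on $g$ and the maximum degree of $\rho_\star$.*

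*(c) Suppose $\rho_\star$ has no 2-cycle. For every $\varepsilon>0$ there are a finite $\mathcal F_\varepsilon\subseteq\mathcal F$ and $\eta>0$ such that any two local RSCMs without hidden attributes that are $\eta$-close in TV on $\mathcal F_\varepsilon$ are $\varepsilon$-close on $\rho_\star$.*

**Example 2 (A formula for the triangle).** Suppose each relation carries a binary confounder and there are no hidden attributes. Fix an assignment $\mathbf v$ on $\rho_\triangle$. Let $Z_k$ be the probability that all $k$ crossings of the ring road show $\mathbf v$. Then $Z_k=\operatorname{tr}K^k$ for a $2\times2$ matrix $K$, so $Z_{k+2}=Z_1Z_{k+1}-(\det K)Z_k$. Taking $k=2,3$ gives

$$P_{\rho_\triangle}(\mathbf v)=\frac{Z_2Z_5-Z_3Z_4}{Z_2Z_4-Z_3^2}$$

whenever the denominator is nonzero. Thm. 4.1 needs no such nondegeneracy condition. □

**Theorem 4.2 (Dichotomy for withheld combinations).** *Let $\mathcal H$ be a finite set of patterns, and let the sources be all skeletons containing no member of $\mathcal H$. Every target is identifiable if and only if every member of $\mathcal H$ has a cycle. If $H\in\mathcal H$ is a tree, no target containing $H$ is identifiable.*

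**Example 3 (Two splits).** Withholding the triangle, together with all other cycles through at most a thousand objects, loses no information. Withholding "one car controlled by two signals" makes every scene containing it non-identifiable. □

### 4.2 Identification from Scenes of Bounded Size

With unrestricted confounders, exact identification requires arbitrarily large sources. We now measure the cost of a size limit. An *$\ell$-ring* consists of $\ell$ objects and $\ell$ binary relation instances forming one cycle.

**Theorem 4.3 (Sharp rate for rings).** *Let $\rho_\star$ be an $\ell$-ring. Consider pairs of local RSCMs without hidden attributes that agree on every skeleton that has at most $m\ell$ objects and does not contain $\rho_\star$. Let $\operatorname{err}(m)$ be the supremum of their TV distance on $\rho_\star$. Then, for all $m\ge1$,*

$$c\,m^{1-\ell/2}\le\operatorname{err}(m)\le C\,m^{1-\ell/2},$$

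*where $c,C>0$ depend only on $\rho_\star$ and the attribute domains.*

Triangle-free scenes with at most $N$ objects therefore determine the triangle up to $\Theta(N^{-1/2})$. For $\ell=2$ the worst-case error does not decay, so 2-cycles must be excluded in Thm. 4.1(c).

## 5 Causal Identification Across Skeletons

Thm. 4.1(a) transfers experiments from the sources to the target. For interventions on whole objects, experiments can be dispensed with.

Let $X$ be a set of objects of $\rho$, let $\mathbf x$ assign all their observed attributes, and let $\mathbf Y$ be the remaining observed attributes. Form $\rho^{(d)}$ by deleting the relation instances that lie entirely within $X$ and gluing $d$ copies of the result along $X$. Write $\mathbf Y_1,\dots,\mathbf Y_d$ for the copies of $\mathbf Y$, and put $\pi_d=P_{\rho^{(d)}}(\mathbf x)$.

**Proposition 5.1 (Conditioning on shared objects).** *In a local RSCM where the objects of $X$ have no hidden attributes and $\pi_d>0$,*

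$$\mathrm{TV}\Big(P_{\rho^{(d)}}(\mathbf Y_1\mid\mathbf x),\ P_\rho(\mathbf Y\mid do(\mathbf x))\Big)\le\sqrt{\frac{\log(1/\pi_d)}{2d}}.$$

The skeleton $\rho^{(d)}$ may contain many withheld cycles, but Thm. 4.1 recovers its distribution.

**Corollary 5.2 (Interventions from observations of large girth).** *Fix $g$. Suppose two local RSCMs, with no hidden attributes on $X$, agree observationally on all skeletons of girth greater than $g$. If $\log(1/\pi_d)=o(d)$ in one of them, they agree on $P_\rho(\mathbf Y\mid do(\mathbf x))$.*

**Example 4 (Confounded traffic).** Each traffic object has one attribute, so every intervention acts on whole objects. Suppose there are no hidden attributes, and that each object's own noise gives each value probability at least $0.2$, whatever its other inputs. Then $\pi_d\ge0.2^{|X|}$. Observations of triangle-free scenes thus determine every interventional distribution on every scene, even if every relation is confounded. □

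**Proposition 5.3 (Sharpness of overlap).** *Let $\rho$ be one signal $s$ controlling one car $c$, and let $\mathbf x$ be $s.W=1$. For each $0<\delta\le1/4$, two local RSCMs without hidden attributes agree observationally on all skeletons, satisfy $\pi_d\ge\frac14e^{-5\delta^2d}$, and have $P_\rho(c.B=1\mid do(\mathbf x))=\frac12\pm\delta$.*

Hence $o(d)$ cannot be replaced by $ad+O(1)$ for any $a>0$. Moreover, for $d\ge\delta^{-2}$ the bound in Prop. 5.1 is at most $2\delta$, while any method errs by at least $\delta$ on one of the two models.

## 6 Conclusions

For local RSCMs, a withheld combination is recoverable exactly when it contains a cycle (Thm. 4.2). The missing information lies in large covers of the target, which are necessary (Thm. 3.3) and sufficient (Thm. 4.1). Under overlap, observations also determine interventions on objects (Cor. 5.2).

We obtained the sharp rate only for rings (Thm. 4.3). The rate for general targets remains open, as does a target-by-target classification when trees and cyclic patterns are withheld together.

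# Appendices

## A Background and Related Works

**Relational causal inference.** The framework and traffic schema are due to Ejaz & Bareinboim (2026). Their Thm. 3.3 uses a constraint that recognizes the entire target, whereas our impossibility result uses only single relations. Their transfer criterion (their Thm. 4.3) requires an unconfounded variable. Weinstein & Blei (2024) exploit repeated subunits to overcome confounding, and Rabel & Runge (2026) assemble queries from invariant kernels. Both take the causal structure as given.

**Inflation and covers.** Inflation derives compatibility constraints from hypothetical networks that reuse mechanisms (Wolfe et al., 2019), including polygons covering a triangle (Gisin et al., 2020). Here the larger networks are observed and the smaller one is reconstructed. Vontobel (2013) shows that the growth rate of the average partition function over $k$-covers is the Bethe approximation, which generally differs from the true value. Thm. 4.1 shows that the individual values on covers of large girth retain the true value.

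**Indistinguishability.** Dvořák (2010) shows that homomorphism counts from 2-degenerate graphs determine a graph. In homomorphism counting one can lengthen cycles by subdividing edges. That is unavailable here, because mechanisms depend on roles and degrees. Cai & Young (2025) characterize finite-dimensional tensors that agree on *all* networks. We know of no earlier version of Thms. 4.1–4.3.

**Borrowed tools.** Our parity construction is in the spirit of Cai et al. (1992) and Roberson (2022). The zeros of truncated exponentials go back to Szegő (1924). The vanishing of antisymmetrizers underlies classical trace identities (Procesi, 1976). The entropy inequality behind Prop. 5.1 is standard (Csiszár, 1984; Raz, 1998), and we contribute only its application across skeletons.

## B Further Results and Proofs

### B.1 Proofs for Sec. 3

**Lemma B.1 (A trace invisible to higher powers).** *Let $\ell\ge2$ and $m\ge1$, and let $q\ge4$ be the least power of 4 with $q\ge m$. There are matrices $G_1,\dots,G_\ell\in[-1,1]^{q\times q}$ such that $K=q^{-\ell}G_1\cdots G_\ell$ satisfies*

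$$\operatorname{tr}K=\tfrac m{20}\,q^{-\ell/2},\qquad \operatorname{tr}K^j=0\quad(2\le j\le m).$$

*Proof.* Write $E_m(z)=\sum_{j\le m}z^j/j!=\prod_{i\le m}(1+\alpha_iz)$. Since $\log E_m(z)=z+O(z^{m+1})$, we have $\sum_i\alpha_i=1$ and $\sum_i\alpha_i^j=0$ for $2\le j\le m$. For $|z|\le m/10$,

$$|e^z-E_m(z)|\le\frac{|z|^{m+1}e^{|z|}}{(m+1)!}\le(e/10)^{m+1}e^{m/10}<e^{-m/10}\le|e^z|.$$

So $E_m$ has no zero there, and $|\alpha_i|\le10/m$.

Let $A$ be a real block-diagonal $q\times q$ matrix whose nonzero eigenvalues are the $m\alpha_i/20$, with a scaled $2\times2$ rotation for each conjugate pair. Every row has absolute sum at most 1.

Left multiplication by the quaternion $(-1+i+j+k)/2$ is an orthogonal matrix of order 3 with entries $\pm\frac12$. Let $\Omega$ be its $q\times q$ tensor power. Both $\Omega$ and $\Omega^2=\Omega^\top$ have entries $\pm q^{-1/2}$. Choose $e_1,\dots,e_\ell\in\{1,2\}$ with sum divisible by 3. Put $G_1=\sqrt q\,A\Omega^{e_1}$ and $G_i=\sqrt q\,\Omega^{e_i}$ for $i\ge2$. Their entries lie in $[-1,1]$, and $K=q^{-\ell/2}A$. ∎

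**Proof of Theorem 3.3.**

*Proof idea.* The confounders guess a map onto $\rho_\star$. Random signs erase all dependence unless the map is a cover, and Lemma B.1 erases it on small nontrivial covers.

*Construction.* Choose a spanning tree of the incidence graph of $\rho_\star$, and orient its fundamental cycles $\Gamma_1,\dots,\Gamma_b$. Place the matrices of Lemma B.1, in order, at the objects of each $\Gamma_h$. Call them $G_{h,o^*}$, and their normalized product $K_h$.

Let $U_r$ have the following independent parts:

- a label, uniform among the instances of $\rho_\star$ of the same type as $r$ (a dummy label if there are none);
- signs $s_{r,o}\in\{\pm1\}$, one per argument, uniform subject to having product 1;
- indices $y_{r,1},\dots,y_{r,b}$, independent and uniform on $[q]$.

Send each incidence $(o,r)$ to the incidence of the label of $r$ that has the same role. Say that $o$ *matches* $o^*\in\rho_\star$ if this defines a bijection from the incidences of $o$ onto those of $o^*$. An object matches at most one $o^*$.

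Using its own noise, $o$ draws a sign $\xi_o$. If $o$ has no match, the sign is fair. If $o$ matches $o^*$, its conditional mean is

$$\theta\prod_{r\ni o}s_{r,o}\prod_{h:\,o^*\in\Gamma_h}G_{h,o^*}\big(y_{r_h^-,h},\,y_{r_h^+,h}\big),$$

where $r_h^-,r_h^+$ are the instances at $o$ whose labels precede and follow $o^*$ on $\Gamma_h$.

Split the domain of one observed attribute into two nonempty parts, and draw its value uniformly from the part selected by $\xi_o$. All other attributes are independent and uniform. The two models use $\theta=\frac12$ and $\theta=\frac14$. They are local and have the listed properties.

*Moments.* Consider $\mathbb E\prod_{o\in S}\xi_o$ for a nonempty set $S$ of objects. Averaging over the signs gives zero unless every relation instance has all or none of its arguments in $S$. So $S$ must be a union of components. Components are independent, so take $S$ to be one component $\tau$.

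The signs now multiply to 1. A labeling contributes only if every object has a match, in which case it defines a cover $\tau\to\rho_\star$. The preimage of $\Gamma_h$ is a disjoint union of cycles. Averaging over the indices, a cycle that winds $j$ times contributes $\operatorname{tr}K_h^j$.

If $\tau$ is a component of a source, the cover has $k$ sheets with $2\le k\le m$. Make its permutations trivial on the spanning tree. Since $\tau$ is connected, some remaining permutation is nontrivial. The corresponding $\Gamma_h$ then has a lift with $2\le j\le m$, and the contribution is zero. Thus, on every source, the $\xi_o$ are independent fair signs in both models.

On $\rho_\star$, with $n_0$ objects, the contributing labelings are its automorphisms. Their total probability $p_\star>0$ does not depend on $m$, and

$$\mathbb E\prod_o\xi_o=\theta^{n_0}\,p_\star\prod_h\operatorname{tr}K_h. \tag{1}$$

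This differs between the two models. ∎

### B.2 Proofs for Sec. 4

We use three facts about operators (Simon, 2005, Chs. 1–3). Eigenvalues $\lambda_i$ are listed with algebraic multiplicity, in decreasing modulus, and padded with zeros.

- **(F1)** If $A,B$ are Hilbert–Schmidt integral operators, then $AB$ is trace class and $\operatorname{tr}AB=\iint A(a,b)B(b,a)$.
- **(F2)** If $K$ is trace class, then $\sum_i|\lambda_i|<\infty$ and $\operatorname{tr}K^k=\sum_i\lambda_i^k$ for all $k\ge1$ (Lidskii).
- **(F3)** If $K$ is a product of $\ell\ge2$ operators of Hilbert–Schmidt norm at most 1, then $\sum_i|\lambda_i|^{2/\ell}\le1$ (the inequalities of Weyl, Horn and Hölder).

**Lemma B.2 (Factorization).** *For a local RSCM, a skeleton $\tau$ and an observed assignment $\mathbf v$, there are finite measures $\nu_r$ and functions $t_o$ with values in $[0,1]$ such that*

$$P_\tau(\mathbf v)=\int\prod_o t_o\big((w_r)_{r\ni o}\big)\prod_r d\nu_r(w_r).$$

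*The probability of the lift of $\mathbf v$ to any cover is given by the same formula, with copies of the same $t_o$ and $\nu_r$. If the width is at most $q$, each $w_r$ takes at most $q$ values. If there are no hidden attributes, each $\nu_r$ is a probability measure.*

*Proof.* Let $w_r$ consist of $u_r$ and a candidate value for the hidden attributes of each argument of $r$. Let $\nu_r$ be the law of $U_r$ times counting measure.

Put $t_o=0$ if the candidates for $o$ disagree. Otherwise, let $t_o$ be the probability over $U_o$ that the equations of $o$ hold when $\mathbf v$ and the $w_r$ are substituted. For an isolated object, let $t_o$ be the probability of its observed value.

A recursive model has exactly one solution for each exogenous value. So the integral sums the probabilities of all full assignments extending $\mathbf v$. A cover preserves the roles and observed values around each object, and hence preserves $t_o$. ∎

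The same proof applies to interventions, with the affected equations replaced by constants. For counterfactuals, use one copy of each attribute per world, with the exogenous variables shared.

Opening cycles one at a time need not terminate, because each step duplicates the other cycles. We therefore open many at once. Call a nonempty set $C$ of incidences *$s$-separated* if endpoints of distinct members are at distance at least $s$. A *$C$-unrolling* is a $k$-cover, $k\ge2$, in which $\sigma_c$ has no fixed point for $c\in C$ and is the identity otherwise. It is *cyclic* if $\sigma_c(j)=j+1 \bmod k$ for all $c\in C$.

**Lemma B.3 (Unrolling schedule).** *Let $\rho_\star$ have girth $\gamma_0\le g$ and maximum degree $\Delta$. There is a rooted tree of covers of $\rho_\star$, with root $\rho_\star$ and depth at most $T=T(\Delta,g)$, whose leaves have girth greater than $g$. The children of each internal node are all its $C$-unrollings, for one $(2\gamma_0-1)$-separated set $C$.*

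*Proof.* We describe one round, starting from a cover $\beta$ of girth $\gamma$, where $\gamma_0\le\gamma\le g$. Greedily color the incidences of $\beta$ so that each color class is $(2\gamma-1)$-separated. Covers preserve degrees, so the number of colors is bounded in terms of $\Delta$ and $g$. Process the colors in turn, each time taking $C$ to be the preimage of the color class in the current cover.

Two observations will be used. Projections of covers preserve non-backtracking walks. A non-backtracking walk with at most $2\gamma$ edges in $\beta$ is a path or a cycle.

*Separation.* Suppose two members of $C$ are at distance at most $2\gamma-2$. With a shortest path between them, they form a non-backtracking walk of at most $2\gamma$ edges. The first and last edges of its projection to $\beta$ have the same color and are within distance $2\gamma-2$, so they coincide. This is impossible in a path or cycle.

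*Progress.* Suppose a $\gamma$-cycle survives the round. It projects bijectively onto a $\gamma$-cycle of $\beta$, whose edges have distinct colors. Pick one of these colors, and let $\tau'\to\tau$ be the step that processed it. The projected cycle in $\tau$ crosses $C$ exactly once, say at $c$, and has a closed lift to $\tau'$. Then $\sigma_c$ has a fixed point, a contradiction.

Each round thus increases the girth, and at most $g$ rounds are needed. ∎

**Lemma B.4 (Transfer operator).** *Let $C$ be 3-separated in $\tau$. Put $Z_1=P_\tau(\mathbf v)$, and let $Z_k$ be the probability of the lift of $\mathbf v$ to the cyclic $C$-unrolling with $k$ sheets. There is an absolutely summable sequence $\lambda$ with $Z_k=\sum_i\lambda_i^k$ for all $k\ge1$. If $C$ is 5-separated, $\tau$ has no 2-cycle, and there are no hidden attributes, then $|\lambda_i|\le i^{-3/2}$.*

*Proof.* Let $a=(a_c)_{c\in C}$ collect the variables $w_r$ with $c=(o,r)\in C$, and let $b$ collect the others. Let $O_1$ be the set of objects occurring in $C$. By separation, each of them reads $a$ only through its own member of $C$. Define

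$$A(a,b)=\prod_{o\in O_1}t_o,\qquad B(b,a)=\prod_{o\notin O_1}t_o,\qquad K(a',a)=\int A(a',b)B(b,a)\,d\nu(b).$$

For any permutations $\sigma=(\sigma_c)_{c\in C}$ of $[k]$, with identities elsewhere, Lemma B.2 gives the lifted probability as

$$Z(\sigma)=\int\prod_{j=1}^kK\big((a_{\sigma_c(j),c})_{c\in C},\,a_j\big)\,d\nu(a_1)\cdots d\nu(a_k). \tag{2}$$

Bounded kernels on finite measure spaces are Hilbert–Schmidt. So (F1) gives $Z_k=\operatorname{tr}K^k$, including for $k=1$, and (F2) proves the first claim.

For the second, let $O_3$ consist of the other arguments of the relation instances in $C$, and let $O_2$ be the remaining objects. Write $b=(b',b'')$, where $b'$ is the part read by $O_1$. No object of $O_2$ reads $a$.

No object of $O_3$ reads $b'$. Otherwise there is a path of length 3 from some $o\in O_1$ to a relation instance $r$ in $C$. This closes a 2-cycle if $(o,r)\in C$, and violates 5-separation if not.

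Hence $K$ is a product of three kernels with values in $[0,1]$ on probability spaces, in the variables $(a',b')$, $(b',b'')$ and $(b'',a)$. By (F3), $i|\lambda_i|^{2/3}\le1$. ∎

**Lemma B.5 (Finite width).** *Let $C$ be 3-separated in $\tau$. Suppose two models of width at most $q$ give the same probability to the lift of $\mathbf v$ on every $C$-unrolling with at most $2q|C|+1$ sheets. Then they have the same $P_\tau(\mathbf v)$.*

*Proof.* Write $\operatorname{sgn}\sigma=\prod_c\operatorname{sgn}\sigma_c$. Let $d_k=\sum\operatorname{sgn}(\sigma)Z(\sigma)$, summed over tuples of fixed-point-free permutations of $[k]$, so that $d_0=1$ and $d_1=0$. Inclusion–exclusion over fixed points gives

$$d_k=\sum_{(S_c)}(-1)^{\sum_c(k-|S_c|)}\sum_{\sigma\in\prod_c\operatorname{Sym}(S_c)}\operatorname{sgn}(\sigma)Z(\sigma),$$

where $S_c\subseteq[k]$ and $\operatorname{Sym}(S_c)$ fixes all points outside $S_c$.

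The inner sum vanishes if some $|S_c|>q$. Indeed, for fixed $a_1,\dots,a_k$ in (2), two indices $i,i'\in S_c$ have $a_{i,c}=a_{i',c}$. Replacing $\sigma_c$ by $(i\ i')\circ\sigma_c$ preserves the integrand and flips the sign.

Group the remaining terms by $J=\bigcup_cS_c$, which has size at most $L=q|C|$. Each sheet outside $J$ is a separate copy of $\tau$ and contributes the factor $\zeta=(-1)^{|C|}P_\tau(\mathbf v)$. Therefore $d_k=\sum_{j\le\min(k,L)}\binom kj h_j\zeta^{k-j}$, where the $h_j$ do not depend on $k$ and $h_0=1$. Equivalently,

$$\sum_k d_k\frac{z^k}{k!}=e^{\zeta z}\Phi(z),\qquad\deg\Phi\le L,\quad\Phi(0)=1.$$

The two models have the same $d_k$ for $k\le2L+1$. So the difference $e^{\zeta z}\Phi-e^{\tilde\zeta z}\tilde\Phi$ vanishes to order $2L+2$ at zero. It is annihilated by $(\partial_z-\zeta)^{L+1}(\partial_z-\tilde\zeta)^{L+1}$, which has order $2L+2$, so it vanishes identically. Then $e^{(\zeta-\tilde\zeta)z}$ is rational, which forces $\zeta=\tilde\zeta$. ∎

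**Proof of Theorem 4.1.** If $\rho_\star$ has girth greater than $g$, it belongs to $\mathcal F$. Otherwise fix $\mathbf v$, take the tree of Lemma B.3, and lift $\mathbf v$ to every node. Write $p_k(\lambda)=\sum_i\lambda_i^k$.

(a) For an absolutely summable $\lambda$ and small $z$,

$$\sum_{k\ge2}p_k(\lambda)z^{k-2}=\sum_i\frac{\lambda_i^2}{1-\lambda_iz}.$$

The right side is meromorphic on $\mathbb C$. Its poles and residues determine the nonzero $\lambda_i$ with their multiplicities. So $(p_k)_{k\ge2}$ determines $p_1$.

By Lemma B.4, agreement at the cyclic children of a node implies agreement at the node. Induct from the leaves to the root. The argument uses only Lemma B.2, so it also covers interventions and counterfactuals.

(b) Run the same induction with Lemma B.5. A node with $s$ incidences requires only children with $s'\le s(2qs+1)\le3qs^2$ incidences. Thus $3qs'\le(3qs)^2$, and $\kappa=2^T$ works.

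(c) Here $\gamma_0\ge3$, so all sequences from Lemma B.4 lie in $\Lambda=\{\lambda:|\lambda_i|\le i^{-3/2}\}$. This set is compact in the product topology, and each $p_k$ is continuous on it. For $\epsilon>0$, consider the closed subsets of $\Lambda^2$ defined by

$$|p_1(\lambda)-p_1(\tilde\lambda)|\ge\epsilon,\qquad|p_k(\lambda)-p_k(\tilde\lambda)|\le1/m\quad(2\le k\le m).$$

They decrease with $m$, and their intersection is empty by (a). So one of them is empty, say for $m=m(\epsilon)$.

Let $\epsilon_0$ be $\varepsilon$ divided by the number of assignments on $\rho_\star$, and put $\epsilon_{t+1}=\min\{\epsilon_t,1/m(\epsilon_t)\}$. At depth $t$, keep only the cyclic children with at most $m(\epsilon_t)$ sheets. Let $\mathcal F_\varepsilon$ be the leaves of this finite tree, and put $\eta=\epsilon_T$. By induction, the two probabilities at a node of depth $t$ differ by at most $\epsilon_t$. Sum over $\mathbf v$ at the root. ∎

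**Proof of Theorem 4.2.** If every pattern in $\mathcal H$ has a cycle, choose $g$ at least as large as all their girths. Every skeleton of girth greater than $g$ is then a source, and Thm. 4.1(a) identifies the rest.

Conversely, let a component $\rho_0$ of the target contain a tree $H\in\mathcal H$. Every cover of $\rho_0$ contains $H$, since its permutations can be made trivial on that tree. So no component of a source covers $\rho_0$. Thm. 3.3 gives two models that agree on the sources and disagree on $\rho_0$. By locality, $P_{\rho_0}$ is a marginal of the target distribution. ∎

**Lemma B.6 (The missing first power sum).** *Let $0<p\le1$ and $m\ge12$. Suppose $\sum_i|\lambda_i|^p\le1$, $\sum_i|\tilde\lambda_i|^p\le1$, and $\sum_i\lambda_i^k=\sum_i\tilde\lambda_i^k$ for $2\le k\le m$. Then*

$$\Big|\sum_i\lambda_i-\sum_i\tilde\lambda_i\Big|\le m\Big(\frac{2e\pi}{pm}\Big)^{1/p}.$$

*Proof.* Multiplying both sequences by a common phase, assume that $\delta=\sum_i\lambda_i-\sum_i\tilde\lambda_i>0$. Define the entire functions $D(z)=\prod_i(1-\lambda_iz)$ and $\tilde D(z)=\prod_i(1-\tilde\lambda_iz)$. Since $\log(1+x)\le x^p/p$ for $x\ge0$, both are bounded in modulus by $\exp(|z|^p/p)$. Expanding their logarithms shows that $F=D-e^{-\delta z}\tilde D$ vanishes to order $m+1$ at zero.

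Put $R=m/(e\delta)$ and $S=(m/\delta)^p/p$. On $|z|=eR$ we have $|F|\le2e^{m+S}$. The maximum principle for $F/z^{m+1}$ gives $|F|\le e^S$ on $|z|=R$. On that circle, $|\tilde D|\le e^S$ and $\tilde D=e^{\delta z}(D-F)$, so

$$\log|\tilde D(z)|\le S+\log2+\min\{0,\delta\operatorname{Re}z\}.$$

Average over the circle. Jensen's formula gives

$$0=\log|\tilde D(0)|\le S+\log2-\frac m{e\pi}.$$

For $m\ge12$ we have $\log2\le m/(2e\pi)$. Hence $S\ge m/(2e\pi)$, which rearranges to the claim. ∎

**Proof of Theorem 4.3.**

*Upper bound.* Fix $\mathbf v$. On a ring, Lemma B.2 gives $\ell$ kernels with values in $[0,1]$ on probability spaces. Let $K$ be their product around the ring. The lift of $\mathbf v$ to the connected $k$-cover has probability $\operatorname{tr}K^k$, and this cover is a source for $2\le k\le m$.

Apply (F2), (F3) and Lemma B.6 with $p=2/\ell$. For $m\ge12$, the two values of $P_{\rho_\star}(\mathbf v)$ differ by at most $(e\pi\ell)^{\ell/2}m^{1-\ell/2}$. Sum over $\mathbf v$, and enlarge $C$ to cover $m<12$.

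*Lower bound.* The sources satisfy the hypothesis of Thm. 3.3. A ring has one fundamental cycle, and $q\le4m$ in Lemma B.1. By (1), the TV distance between the two models is at least

$$\tfrac12\,(2^{-\ell}-4^{-\ell})\,p_\star\,\tfrac m{20}\,(4m)^{-\ell/2}.\qquad∎$$

### B.3 Proofs for Sec. 5

**Proof of Proposition 5.1.** Let $Q=P_\rho(\mathbf Y\mid do(\mathbf x))$. Under $do(\mathbf x)$, the $d$ copies obey the same equations as in $\rho$ and use disjoint exogenous variables. Their joint law is therefore $Q^{\otimes d}$.

Whenever $\mathbf x$ occurs naturally, intervening to set it changes nothing. Hence

$$P_{\rho^{(d)}}(\mathbf x,\mathbf y_1,\dots,\mathbf y_d)\le\prod_iQ(\mathbf y_i).$$

So the conditional law $\mu$ of the copies given $\mathbf x$ satisfies $\mu\le Q^{\otimes d}/\pi_d$. Its marginals $\mu_i$ are equal by symmetry, and

$$\log\frac1{\pi_d}\ge\mathrm{KL}(\mu\,\|\,Q^{\otimes d})=\mathrm{KL}\Big(\mu\,\Big\|\,\bigotimes_i\mu_i\Big)+\sum_i\mathrm{KL}(\mu_i\,\|\,Q)\ge d\,\mathrm{KL}(\mu_1\,\|\,Q).$$

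Pinsker's inequality completes the proof. ∎

**Proof of Corollary 5.2.** By Thm. 4.1(a), the models agree on every $\rho^{(d)}$. They thus share $\pi_d$ and $P_{\rho^{(d)}}(\mathbf Y_1\mid\mathbf x)$. By Prop. 5.1, this common sequence of conditional laws converges to each model's interventional distribution. ∎

**Proof of Proposition 5.3.** In model $\pm$, each signal–car relation carries $U_r\sim\mathrm{Bernoulli}(\frac12\pm\delta)$. For a signal, let $\mathbf u$ be the vector of these variables on its relations, with product law $p_\pm(\mathbf u)$. The signal sets $W=1$ with probability

$$\frac{\min\{p_+(\mathbf u),p_-(\mathbf u)\}}{2p_\pm(\mathbf u)},$$

which depends only on the multiset of entries of $\mathbf u$. A car copies $U_r$ if it has exactly one controlling signal and that signal has $W=1$. All other cars, and all pedestrians, toss fair coins. The two interventional probabilities are then $\frac12\pm\delta$.

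For each signal, record $W$, and also $\mathbf u$ if $W=1$. These records are independent across signals and have the same law in both models. The other observed attributes are generated from the records by the same rule. So the models agree on every skeleton.

Finally, by Cauchy–Schwarz and $\delta\le\frac14$,

$$\pi_d=\tfrac12\sum_{\mathbf u}\min\{p_+,p_-\}\ge\tfrac14\Big(\sum_{\mathbf u}\sqrt{p_+p_-}\Big)^2=\tfrac14(1-4\delta^2)^d\ge\tfrac14e^{-5\delta^2d}.\qquad∎$$

## C Frequently Asked Questions

**Q1. Scenes of large girth look like trees locally. Why do they reveal more than trees?**

**Answer.** We use the joint law of the whole scene, including its long cycles. These expose eigenvalues of the transfer operator that trees can miss. The events involved can be exponentially rare, so Thm. 4.1 does not imply sample efficiency.

**Q2. Does Cor. 5.2 conflict with Thm. 3.4 of Ejaz & Bareinboim?**

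**Answer.** No. Their theorem fixes one skeleton, and its proof changes the effect between two attributes of one object. Cor. 5.2 uses unboundedly many skeletons and intervenes on all attributes of an object.

**Q3. Can prior knowledge change the dichotomy?**

**Answer.** Yes. The negative half allows confounding on every relation, and a known sparser causal graph can make some trees recoverable. The positive half holds for every local causal graph, but it needs the covers to be admissible scenes. Covers preserve types and degrees, but may violate constraints such as symmetry, transitivity or planarity.
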